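\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcounter{algo}
\newsavebox{\algosave}
\newenvironment{algobox}[1]
 {\par\medskip\noindent\begin{lrbox}{\algosave}\begin{minipage}{0.96\linewidth}%
  \refstepcounter{algo}\textbf{Algorithm \thealgo:} \textsc{#1}\par\smallskip}
 {\end{minipage}\end{lrbox}\fbox{\usebox{\algosave}}\par\medskip}

\newcommand{\K}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{Z}_{\ge 0}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\lin}[1]{\overline{\mathbf{#1}}}
\newcommand{\tup}[1]{\boldsymbol{#1}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\tr}{\mathsf{T}}
\DeclareMathOperator{\rdeg}{rdeg}
\DeclareMathOperator{\cdeg}{cdeg}
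\DeclareMathOperator{\pol}{pol}

\title{Computing Shifted Popov Forms of Rectangular\\ Polynomial Matrices for Arbitrary Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give deterministic algorithms for the shifted Popov forms, including the
Hermite form, of an $m\times n$ univariate polynomial matrix over any field. If
the matrix has rank $r\ge1$ and its row degrees sum to $D$, we find its Popov
form in $\sO(r^{\omega-2}n(m+D))$ field operations. For every shift, the same
number of operations gives the pivots of the shifted form and a compact
representation of all its entries. Writing these entries out then reduces to
logarithmically many rectangular products of polynomial matrices; conversely,
such products reduce to Hermite form computation. For a matrix of full row rank
and degree at most $d\ge1$, any shifted Popov form is thus obtained in
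$\sO(m^\omega d+m^2(n-m)d)$ operations. When $n-m\ge m^{\omega-2}$, this is the
worst-case dense size of the output up to logarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\K$ be a field. The rows of a matrix $\mat M\in\K[x]^{m\times n}$ generate
a $\K[x]$-module, and each choice of degree weights $\tup s\in\ZZ^n$ on the
columns singles out one basis of this module, the $\tup s$-Popov form of
$\mat M$ \cite{BLV99,BLV06}. The tuple $\tup s$ is called a shift. The zero
shift gives the Popov form, whose row degrees are as small as possible, and a
rapidly decreasing shift gives the Hermite form, which is an echelon form. This
paper is about the cost of computing these bases when $\mat M$ is rectangular
and the shift is arbitrary.

Costs are numbers of operations in $\K$, and $\sO(\cdot)$ hides factors that are
polylogarithmic in the dimensions and degrees of the matrices. As usual,
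operations on indices and on the entries of shifts are not counted. We fix
$2<\omega\le3$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$
operations. Over $\K[x]$, in degree less than $d$, this product then costs
$\sO(m^\omega d)$ \cite{CK91}. In this introduction, $d\ge1$ bounds the degree
of $\mat M$, $r$ is its rank, and $D\le md$ is the sum of its row degrees. In
such sums, zero rows and columns count for $0$.

For square nonsingular matrices, the shift has no effect on the known cost
bound. Labahn, Neiger and Zhou \cite{LNZ17} compute the Hermite form, and Neiger
and Vu \cite{NV17} any shifted Popov form, deterministically in
$\sO(m^{\omega-1}(m+D))$ operations. Recently, parts of the Hermite form have
been obtained faster for structured nonsingular matrices \cite{BNP26}.

For rectangular matrices, algorithms were given by Mulders and Storjohann
\cite{MS03} and by Beckermann, Labahn and Villard \cite{BLV06}. The best bounds
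that we know of are due to Neiger, Rosenkilde and Solomatov \cite{NRS18}, whose
work is our starting point. For $m\le n$, they compute the Popov form
deterministically in $\sO(m^{\omega-1}nd)$ operations. For $r=m<n$, they compute
the Hermite form in $\sO(m^{\omega-1}n(1+\delta))\subseteq\sO(m^\omega nd)$
operations, where $\delta$ is the smaller of $D$ and the sum of the column
degrees. They first find the \emph{pivot support}, which is the set of columns
that hold the pivots of the normal form. They then solve the square problem on
these columns, and recover the other columns from a linear system.

Both steps leave room for improvement. Apart from the Hermite case, the pivot
support is found in \cite{NRS18} by a reduction to the zero shift, which costs
$\sO(m^{\omega-1}n(d+\max(\tup s)-\min(\tup s)))$. Gaps larger than $md+1$
between the sorted entries of $\tup s$ can be shortened, but this still allows
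an amplitude of order $nmd$. For $n=2m$ the resulting bound is
$\sO(m^{\omega+2}d)$, whereas the output has size $O(m^3d)$. Even for the zero
shift, the deterministic algorithm pays for the largest degree rather than the
average one, a difficulty pointed out in \cite[Sec.~4.1]{NRS18}. As for the
second step, it inverts an $m\times m$ matrix at a precision which may reach
$md$.

Some special cases are covered by other work. The Hermite pivot support is the
column rank profile, which Labahn, Neiger, Vu and Zhou \cite{LNVZ22} compute in
$\sO(r^{\omega-2}n(m+D))$ operations. For $m\ge n$, the row basis algorithm of
Zhou and Labahn \cite{ZL13} takes the average degree into account. We also
regard as known the bounds that come from combining \cite{NRS18} directly with
standard tools. Processing the rows by blocks gives $\sO(r^{\omega-2}mnd)$ for
the Popov form. For the Hermite form with $r=m<n$, solving the linear system by
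high-order lifting \cite{Sto03} gives $\sO(m^\omega(n-m)d)$, and solving it by
the inversion algorithm of \cite{ZLS15} gives $\sO(m^2nd)$.

Our first contribution is an algorithm which finds the pivot support for any
shift at the cost known for the rank profile (Section~\ref{sec:support}). We
show that a few low-order coefficients of a Hermite form of the reversed matrix
determine more than half of the support. These columns are then eliminated, and
the process is repeated on a matrix with fewer than half as many rows.

Our second contribution concerns the columns without pivots
(Section~\ref{sec:division}). We express them as a sum of outer products whose
total size is comparable to that of the input, and we expand this sum at a cost
which depends on the actual degrees in the result. For the zero shift, the two
contributions give the following refinement of \cite[Thm.~1.1]{NRS18}.

\begin{theorem}
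\label{thm:popov}
Let $\mat M\in\K[x]^{m\times n}$ have rank $r\ge1$, and let $D$ be the sum of
its row degrees. The Popov form of $\mat M$ can be computed deterministically
in $\sO(r^{\omega-2}n(m+D))$ operations in $\K$.
\end{theorem}

To state the main result, let $\mu\le\min(D,rd)$ be the sum of the row degrees
of the non-shifted Popov form of $\mat M$. By a \emph{product of type
$(a,b,c;\Delta)$} we mean the multiplication of an $a\times b$ matrix by a
$b\times c$ matrix, both over $\K[x]$ and of degree less than $\Delta$.

\begin{theorem}
\label{thm:main}
Let $\mat M,r,D$ be as in Theorem~\ref{thm:popov}, let $\tup s\in\ZZ^n$ be any
shift, and let $\mat P$ be the $\tup s$-Popov form of $\mat M$. Given only
$\mat M$ and $\tup s$, the following can be done deterministically.
\begin{enumerate}
\item[(i)] In $\sO(r^{\omega-2}n(m+D))$ operations, one computes the
$\tup s$-pivot support, the corresponding columns of $\mat P$, the degrees of
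all columns of $\mat P$, and a representation of $\mat P$ by $O(n(r+\mu))$
field elements which yields any entry of $\mat P$ in $\sO(r+\mu)$ operations.
\item[(ii)] Suppose $r<n$, and let $\Delta\le\mu+1$ be the least integer larger
than the average degree of the $n-r$ columns of $\mat P$ without a pivot. Then
one computes $\mat P$ in
\[
  \sO\bigl(r^{\omega-2}n(m+D)+r(n-r)\,\Delta^{3-\omega}\mu^{\omega-2}\bigr)
\]
operations. The second term may be replaced by $O(\log 2\Delta)$ products of
type $(r,\lceil\mu/\Delta\rceil,n-r;\Delta)$ and $\sO(r(n-r)\Delta)$ additions.
\end{enumerate}
\end{theorem}

If $r=n$, item (i) already gives $\mat P$. In the setting of
\cite[Thm.~1.2]{NRS18}, we deduce a smaller bound, valid for all shifts.

\begin{corollary}
\label{cor:hermite}
Let $\mat M\in\K[x]^{m\times n}$ have rank $m<n$, and let $\delta$ be the
smaller of the sum of its row degrees and the sum of its column degrees. Any
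shifted Popov form of $\mat M$, and in particular its Hermite form, can be
computed deterministically in
\[
  \sO\bigl(m^{\omega-1}(n+\delta)+m(n-m)\delta\bigr)
  \subseteq \sO\bigl(m^\omega d+m^2(n-m)d\bigr)
\]
operations in $\K$, where $d=\max(1,\deg(\mat M))$.
\end{corollary}

For $n=2m$ and an arbitrary shift, the earlier bound $\sO(m^{\omega+2}d)$ thus
drops to $\sO(m^\omega d)$ for the pivots and to $\sO(m^3d)$ for the whole form.
If $n-m\le m^{\omega-2}$, the cost in Corollary~\ref{cor:hermite} is
$\sO(m^\omega d)$, as for square matrices. If $n-m\ge m^{\omega-2}$, it is
within logarithmic factors of the worst-case dense size $\Theta(m^2(n-m)d)$ of
the output. For outputs of intermediate degree $\Delta\ge d$,
Theorem~\ref{thm:main} saves a factor $(\Delta/d)^{\omega-2}$ over the bound
$\sO(m^{\omega-1}n\Delta)$ that the method of \cite{NRS18} achieves when it is
given the support and this degree. Finally, Section~\ref{sec:converse} shows
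that the rectangular products in Theorem~\ref{thm:main} are inherent in the
problem: for $d\le\Delta\le rd$, a product of type
$(r,\lceil rd/\Delta\rceil,k;\Delta)$ can be read from a Hermite form of degree
$O(\Delta)$, for an input of degree at most $d$ with $O(r)$ rows and $k$ more
columns than rows.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic notation}

For index sets $\rho$ and $J$, the submatrix of $\mat M$ on these rows and
columns is $\mat M_{\rho,J}$. A star stands for all indices, and $J^c$ is the
complement of $J$. For an integer tuple $\tup t$, we write $|\tup t|$ for the
sum of its entries and $\xx^{\tup t}$ for the diagonal matrix of the
$x^{t_i}$. Inequalities between tuples are entrywise.

The degree of a fraction $f/g\in\K(x)$ is $\deg f-\deg g$, with
$\deg 0=-\infty$, and the degree of a matrix is the largest degree of its
entries. A matrix over $\K(x)$ is \emph{proper} if it has degree at most $0$,
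and \emph{biproper} if moreover it has a proper inverse. Multiplication by a
biproper matrix preserves the degree of a vector. The \emph{polynomial part}
$\pol(\mat R)$ of a rational matrix $\mat R$ is the polynomial matrix such that
$\mat R-\pol(\mat R)$ has negative degree.

For a polynomial matrix, $\rdeg(\mat M)$ and $\cdeg(\mat M)$ are the tuples of
row and column degrees. \emph{In these tuples, a zero row or column is given
degree $0$.} If $\mat N$ has no zero row, we set
$\rdeg_{\tup d}(\mat N)=\rdeg(\mat N\xx^{\tup d})$ for $\tup d\ge0$. Then
$\rdeg(\mat M)\le\tup d$ implies $\rdeg(\mat N\mat M)\le\rdeg_{\tup d}(\mat N)$.
A square polynomial matrix $\mat P$ is \emph{column reduced} if
$\mat P\xx^{-\cdeg(\mat P)}$ is biproper, in which case
$\deg\det\mat P=|\cdeg(\mat P)|$.

\subsection{Pivots and shifted Popov forms}
\label{ssec:pivots}

Let $\tup s\in\ZZ^n$. The \emph{$\tup s$-pivot index} of a nonzero vector
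$\mat v\in\K(x)^{1\times n}$ is the largest $j$ which maximizes
$\deg(v_j)+s_j$, and $v_j$ is the pivot entry. This index does not change when
$\mat v$ is multiplied by a nonzero fraction. A polynomial matrix with no zero
row is in \emph{$\tup s$-Popov form} if the $\tup s$-pivot indices of its rows
increase strictly, and each pivot entry is monic and has larger degree than the
other entries of its column. The module generated by the rows of
$\mat M\in\K[x]^{m\times n}$ has exactly one basis in this form \cite{BLV06}.
We omit the shift when it is $\tup 0$.

The \emph{Hermite form} is defined in the same way, taking as the pivot of a row
its leftmost nonzero entry. Its pivots lie in the column rank profile of
$\mat M$. It is the $\tup s$-Popov form for $\tup s=(nt,\ldots,2t,t)$ whenever
$t$ exceeds its degree \cite[Lem.~2.6]{BLV06}. Square matrices in shifted Popov
form are column reduced.

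For $\mat M\in\K(x)^{m\times n}$, the \emph{$\tup s$-pivot support}
$\pi_{\tup s}(\mat M)$ is the set of $\tup s$-pivot indices of the nonzero
vectors in the $\K(x)$-span of the rows of $\mat M$. It depends only on this
span, and $\pi_{\tup s}(\mat M)=\pi_{\tup 0}(\mat M\xx^{\tup s})$. When $\mat M$
is polynomial, clearing denominators shows that this is the pivot support of
\cite[Secs.~2.4 and~5.1]{NRS18}, namely the set of pivot indices of the rows of
the $\tup s$-Popov form. In this case we also let $\mu(\mat M)=|\rdeg(\mat Q)|$,
where $\mat Q$ is the Popov form of $\mat M$. The following facts are standard.

\begin{lemma}
\label{lem:facts}
Let $\mat M\in\K(x)^{m\times n}$ have rank $r\ge1$, and let
$\pi=\pi_{\tup s}(\mat M)$.
\begin{enumerate}
\item[(a)] The set $\pi$ has $r$ elements and $\mat M_{*,\pi}$ has rank $r$.
\item[(b)] If $r=m$ and $\tup s=\tup 0$, no $m\times m$ minor of $\mat M$ has
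larger degree than $\det\mat M_{*,\pi}$.
\item[(c)] If $\mat M$ is polynomial and $\mat P$ is its $\tup s$-Popov form,
then
\[
  \deg\mat P\le\mu(\mat M)\le\min(|\rdeg(\mat M)|,\,|\cdeg(\mat M)|,\,r\deg\mat M).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
After multiplication by a common denominator, $\mat M$ is polynomial. Item (a)
holds for $\mat P$, since $\mat P_{*,\pi}$ is column reduced, hence also for
$\mat M$. Let $\mat Q$ be the Popov form and $\pi'=\pi_{\tup 0}(\mat M)$. The
matrix $\xx^{-\rdeg(\mat Q)}\mat Q$ is proper, and its columns in $\pi'$ take a
unit lower triangular value at infinity. So all $r\times r$ minors of $\mat Q$
have degree at most $\mu(\mat M)$, with equality for the columns $\pi'$. Any $r$
independent rows of $\mat M$ form a matrix $\mat C\mat Q$ with $\mat C$
polynomial and nonsingular. This gives (b), and shows that $\mat M$ has an
$r\times r$ minor of degree at least $\mu(\mat M)$, which gives the second
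inequality in (c). The first one is the bound $\deg\mat P\le|\rdeg(\mat Q)|$ of
\cite[Lem.~5.1]{NRS18}, which holds for any row basis $\mat Q$.
\end{proof}

In particular, the Hermite form of $\mat M$ is its $(nt,\ldots,2t,t)$-Popov form
for $t=1+|\rdeg(\mat M)|$.

\subsection{Computational tools}

We use five published results. All the algorithms involved are deterministic
and work over any field.

\begin{theorem}[{\cite[Thms.~3.3 and~4.1]{LNVZ22}, \cite[Thm.~3.7]{ZLS12}}]
\label{thm:kernel}
Let $\mat M\in\K[x]^{m\times n}$, $\tup d\ge\rdeg(\mat M)$, and $D=|\tup d|$.
Each of the following costs $\sO(m^{\omega-2}(m+n)(m+D))$ operations:
\begin{enumerate}
\item[(a)] computing the column rank profile of $\mat M$, a maximal set of
independent rows, and a left kernel basis $\mat N$ with
$|\rdeg_{\tup d}(\mat N)|\le D$;
\item[(b)] computing $\mat N\mat M$, for any polynomial matrix $\mat N$ with at
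most $m$ rows, all nonzero, such that $|\rdeg_{\tup d}(\mat N)|\le D$.
\end{enumerate}
\end{theorem}

\noindent
The assumption $m\in O(n)$ of \cite{LNVZ22} is met by appending zero columns,
and the product of \cite{ZLS12} is applied to blocks of $m$ columns of $\mat M$.

\begin{theorem}[{\cite{LNZ17}, \cite[Thm.~1.3]{NV17}}]
\label{thm:square}
Let $\mat A\in\K[x]^{m\times m}$ be nonsingular, with $|\rdeg(\mat A)|\le D$ or
$|\cdeg(\mat A)|\le D$. The Hermite form of $\mat A$, and its $\tup s$-Popov
form for any $\tup s$, can be computed in $\sO(m^{\omega-1}(m+D))$ operations.
\end{theorem}

\begin{theorem}[{\cite[Prop.~4.6]{NRS18}}]
\label{thm:nrs}
If $\mat M\in\K[x]^{m\times n}$ has degree at most $\lambda\ge1$ and $m\le n$,
then $\pi_{\tup 0}(\mat M)$ can be computed in $\sO(m^{\omega-1}n\lambda)$
operations.
\end{theorem}

\begin{theorem}[{\cite[Prop.~15]{Sto03}}]
\label{thm:lifting}
Let $\mat A\in\K[x]^{m\times m}$ have degree at most $\lambda\ge1$, with
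$\mat A(0)$ invertible, and let $\mat B\in\K[x]^{\ell\times m}$. Then
$\mat B\mat A^{-1}\bmod x^{k\lambda}$ can be computed in
$\sO(\lceil k\ell/m\rceil m^\omega\lambda)$ operations.
\end{theorem}

\begin{theorem}[Triangular $x$-Smith decomposition \cite{GSSV12}]
\label{thm:xsmith}
Let $\mat F\in\K[x]^{m\times m}$ be nonsingular of degree at most $\lambda\ge1$.
In $\sO(m^\omega\lambda)$ operations, one can compute a decomposition
$\mat F\mat\Pi=\mat U\xx^{\tup e}\mat T$ over $\K[x]$, where $\mat\Pi$ is a
permutation matrix, $\mat U(0)$ is invertible, $\tup e\in\NN^m$ is
nondecreasing, $\mat T$ is unit upper triangular, and $\xx^{\tup e}\mat T$ is in
Hermite form.
\end{theorem}

\subsection{Partial linearization and division}
\label{ssec:lin}

Unbalanced degrees are handled by the partial linearization of
\cite[Sec.~6]{GSSV12}, which we now describe for rectangular matrices. Let
$\mat M\in\K[x]^{m\times n}$, $\tup c\ge\cdeg(\mat M)$, and $\lambda\ge1$. Set
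$\alpha_j=\lfloor c_j/\lambda\rfloor$ and
$\alpha=\sum_j\alpha_j\le|\tup c|/\lambda$, and write
\[
  \mat M_{*,j}=\sum_{0\le a\le\alpha_j}x^{a\lambda}\mat m_{j,a},
  \qquad \deg\mat m_{j,a}<\lambda .
\]
We index $n+\alpha$ columns by these pairs $(j,a)$, listing the pairs $(j,0)$
first and the others lexicographically, and we call $\tup\epsilon_{j,a}$ the
corresponding unit row vectors. The \emph{linearization}
$\lin M\in\K[x]^{(m+\alpha)\times(n+\alpha)}$ consists of the matrix with columns
$\mat m_{j,a}$, followed by the $\alpha$ rows
$\tup\epsilon_{j,a}-x^\lambda\tup\epsilon_{j,a-1}$ for $a\ge1$. Its column
$(j,\alpha_j)$ has degree at most $c_j-\alpha_j\lambda$, so that
\begin{equation}
\label{eq:lindeg}
  \deg\lin M\le\lambda \quad\text{and}\quad |\cdeg(\lin M)|\le|\tup c|.
\end{equation}
Let $\mat E\in\K[x]^{\alpha\times n}$ have $x^{a\lambda}$ in row $(j,a)$ and
column $j$, and zeros elsewhere. Then
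$\lin M\left[\begin{smallmatrix}\mat I_n\\ \mat E\end{smallmatrix}\right]
=\left[\begin{smallmatrix}\mat M\\ \mat 0\end{smallmatrix}\right]$, hence
\begin{equation}
\label{eq:lin}
  \lin M=\begin{bmatrix}\mat I_m&\mat M_1\\ \mat 0&\mat M_2\end{bmatrix}
         \begin{bmatrix}\mat M&\mat 0\\ -\mat E&\mat I_\alpha\end{bmatrix},
\end{equation}
where $\mat M_1$ and $\mat M_2$ form the last $\alpha$ columns of $\lin M$, and
$\mat M_2$ is unit lower triangular. Thus, if $\mat M$ is square and
nonsingular, then $\det\lin M=\det\mat M$ and $\mat M^{-1}$ is the top left block
of $\lin M^{-1}$.

The next two lemmas are variants of \cite[Lem.~3.3 and Prop.~3.4]{NV17} in which
each row has its own precision.

\begin{lemma}
\label{lem:series}
Let $\mat A,\mat B\in\K[x]^{m\times m}$ with $\mat A(0)$ invertible, and let
$\tup t\in\NN^m$. Suppose that $|\tup t|\le D$, and that $|\rdeg(\mat A)|\le D$
or $|\cdeg(\mat A)|\le D$. Then the $m$ vectors
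$\mat B_{i,*}\mat A^{-1}\bmod x^{t_i+1}$ can be computed in
$\sO(m^{\omega-1}(m+D))$ operations.
\end{lemma}
\begin{proof}
Let $\lambda=1+\lfloor D/m\rfloor$. By linearizing $\mat A$ or its transpose,
and padding $\mat B$ with zero columns, we reduce to a matrix of dimension less
than $2m$ and degree at most $\lambda$. Group the rows of $\mat B$ according to
the least $k\in\{1,2,4,\ldots\}$ such that $t_i+1\le k\lambda$. Since
$\sum_i(t_i+1)\le 2m\lambda$, the group $k$ has at most $4m/k$ rows. So there are
$O(\log 2m)$ nonempty groups, and each costs $\sO(m^\omega\lambda)$ by
Theorem~\ref{thm:lifting}.
\end{proof}

\begin{lemma}
\label{lem:division}
Let $\mat A=\mat V\mat P$, where the three matrices are nonsingular in
$\K[x]^{m\times m}$ and $\mat P$ is column reduced. Let $\tup d=\rdeg(\mat A)$.
Then $\rdeg(\mat V)\le\tup d$, and $\mat V$ can be computed from $\mat A$ and
$\mat P$ in $\sO(m^{\omega-1}(m+|\tup d|))$ operations.
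\end{lemma}
\begin{proof}
Let $\tup h=\cdeg(\mat P)$, so that
$|\tup h|=\deg\det\mat P\le\deg\det\mat A\le|\tup d|$. The matrix
$\mat P^{-1}=\xx^{-\tup h}(\mat P\xx^{-\tup h})^{-1}$ is proper, which proves the
degree bound. The matrices $\hat{\mat A}=\xx^{\tup d}\mat A(1/x)\xx^{\tup h}$ and
$\hat{\mat P}=\mat P(1/x)\xx^{\tup h}$ are polynomial, $\hat{\mat P}(0)$ is
invertible, and $\cdeg(\hat{\mat P})\le\tup h$. The quotient
$\hat{\mat A}\hat{\mat P}^{-1}=\xx^{\tup d}\mat V(1/x)$ is polynomial with row
degrees at most $\tup d$, so Lemma~\ref{lem:series} with $\tup t=\tup d$
computes it.
\end{proof}

\section{Computing the pivot support for any shift}
\label{sec:support}

In this section $\mat M\in\K[x]^{m\times n}$ has rank $m$, and we write
$\tup d=\rdeg(\mat M)$ and $D=|\tup d|$. We want the non-shifted support of
$\mat M\xx^{\tup s}$, a matrix whose degrees may be too large to work with. Since
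the support depends only on the $\K(x)$-span of the rows, we may use any other
basis of this span. We will use one whose expansion at infinity reveals many
pivots in its first $O(1+D/m)$ terms.

\subsection{Finding pivots from a truncated expansion}

Truncating a matrix can change its support. The next lemma shows that appending
an identity block prevents wrong answers, and that few pivots are lost if some
maximal minor is not too small.

\begin{lemma}
\label{lem:padding}
Let $\mat R\in\K(x)^{m\times n}$ be proper and have an $m\times m$ minor of
degree at least $-D$. For an integer $\lambda\ge1$, let
\[
  \mat L=\pol(x^\lambda\mat R)
  \quad\text{and}\quad
  S=\pi_{\tup 0}([\mat L\;\;\mat I_m])\cap\{1,\ldots,n\}.
\]
Then $S\subseteq\pi_{\tup 0}(\mat R)$ and $\#S\ge m-D/\lambda$.
\end{lemma}
\begin{proof}
Let $\mat W=[x^\lambda\mat R\;\;\mat I_m]$, and let
$\mat u\in\K(x)^{1\times m}$ be nonzero. Because of the identity block, the
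vectors $\mat u\mat W$ and $\mat u[\mat L\;\;\mat I_m]$ have degree at least
$\deg\mat u$. Their difference has degree less than $\deg\mat u$. So they have
the same pivot index, and therefore
$\pi_{\tup 0}(\mat W)=\pi_{\tup 0}([\mat L\;\;\mat I_m])$. If the pivot index of
$\mat u\mat W$ is at most $n$, it is also the pivot index of $\mat u\mat R$.
This proves the inclusion.

The columns of $\mat W$ in $S$ have degree at most $\lambda$, and the other
columns in $\pi_{\tup 0}(\mat W)$ are constant. So the minor of $\mat W$ on
$\pi_{\tup 0}(\mat W)$ has degree at most $\lambda\,\#S$. By assumption,
$\mat W$ has an $m\times m$ minor of degree at least $\lambda m-D$.
Lemma~\ref{lem:facts}(b) gives $\lambda\,\#S\ge\lambda m-D$.
\end{proof}

\subsection{Absorbing the shift via a reversed Hermite form}

Scaling the rows of $\mat M\xx^{\tup s}$ makes it proper, but its minors may then
have very negative degrees, depending on $\tup s$. This is avoided by passing to
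an echelon form before scaling. Consider the reversed matrix
\[
  \mat F=\xx^{\tup d}\mat M(1/x)\in\K[x]^{m\times n},
\]
which has rank $m$ and satisfies $\rdeg(\mat F)\le\tup d$. Let $\mat\Pi$ be a
permutation matrix that sorts the columns by nonincreasing shift, and define
$\mat H$ by requiring that $\mat H\mat\Pi$ be the Hermite form of
$\mat F\mat\Pi$. Let $j_i$ be the column of $\mat H$ which holds the Hermite
pivot of row $i$, let $J=(j_1,\ldots,j_m)$, and set
\begin{equation}
\label{eq:R}
  \mat R=\xx^{-(s_{j_1},\ldots,s_{j_m})}\,\mat H(1/x)\,\xx^{\tup s}.
\end{equation}
The columns of $\mat H$ and $\mat R$ are in the original order, so ties in the
definition of pivots are broken as for $\mat M$.

\begin{lemma}
\label{lem:absorb}
The matrix $\mat R$ is proper, it has an $m\times m$ minor of degree at least
$-D$, and $\pi_{\tup 0}(\mat R)=\pi_{\tup s}(\mat M)$. For $\lambda\ge1$, the
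matrix $\pol(x^\lambda\mat R)$ can be computed in
$\sO(m^{\omega-2}n(m\lambda+D))$ operations.
\end{lemma}
\begin{proof}
If the entry $h_{i,j}$ of $\mat H$ is nonzero, then column $j$ does not precede
column $j_i$ in the sorted order, so $s_j\le s_{j_i}$. Hence each entry
$x^{s_j-s_{j_i}}h_{i,j}(1/x)$ of $\mat R$ is proper. This also shows that
$\pol(x^\lambda\mat R)$ can be read from $J$ and $\mat H\bmod x^{\lambda+1}$.

Write $\mat F=\mat V\mat H$ with $\mat V$ unimodular. Then
$\mat H(1/x)=\mat V(1/x)^{-1}\xx^{-\tup d}\mat M$. So $\mat R$ and
$\mat M\xx^{\tup s}$ have the same row span over $\K(x)$, and thus the same
support. In the minor of $\mat R$ on $J$, the two diagonal factors in
\eqref{eq:R} cancel:
\[
  \det\mat R_{*,J}=(\det\mat V)^{-1}\,x^{-D}\det\mat M_{*,J}.
\]
Here $\det\mat V$ is a nonzero constant. The polynomial $\det\mat M_{*,J}$ is
nonzero because $\mat H_{*,J}$ is nonsingular. So this minor has degree at least
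$-D$.

To compute $\mat H\bmod x^{\lambda+1}$, we follow \cite[Algo.~4]{NRS18} but stop
at low precision. The tuple $J$ comes from the column rank profile of
$\mat F\mat\Pi$ (Theorem~\ref{thm:kernel}). With its columns in the order
$j_1,\ldots,j_m$, the matrix $\mat H_{*,J}$ is the Hermite form of
$\mat F_{*,J}$ (Theorem~\ref{thm:square}). We get $\mat V$ from
$\mat F_{*,J}=\mat V\mat H_{*,J}$ by Lemma~\ref{lem:division}. Since $m\le n$,
these steps cost $\sO(m^{\omega-2}n(m+D))$. Finally, Newton iteration and one
truncated product give $\mat V^{-1}\mat F\bmod x^{\lambda+1}$ in
$\sO(m^{\omega-1}n\lambda)$ operations.
\end{proof}

\subsection{Eliminating the known pivots}

Columns that are known to be in the support can be eliminated without reference
to the shift.

\begin{lemma}
\label{lem:contract}
Let $S\subseteq\pi_{\tup s}(\mat M)$, and let $\mat N$ be a left kernel basis of
$\mat M_{*,S}$. Then $\mat N\mat M$ has $m-\#S$ rows, it has full row rank, and
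$\pi_{\tup s}(\mat N\mat M)=\pi_{\tup s}(\mat M)\setminus S$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:facts}(a), the columns of $\mat M_{*,S}$ are independent, so
$\mat N$ has $m-\#S$ rows. Both $\mat N$ and $\mat M$ have full row rank, hence
so has their product. A vector in the row span of $\mat N\mat M$ lies in the row
span of $\mat M$ and vanishes on $S$. Thus
$\pi_{\tup s}(\mat N\mat M)\subseteq\pi_{\tup s}(\mat M)\setminus S$, and both
sets have $m-\#S$ elements.
\end{proof}

We may therefore choose the kernel basis so that the sum of the row degrees does
not increase. This leads to Algorithm~\ref{algo:support}. The pattern of halving
the dimension while keeping the total degree bounded is familiar from inversion
and kernel algorithms \cite{JV05,ZLS12}.

\begin{algobox}{ShiftedPivotSupport}
\label{algo:support}
\emph{Input:} $\mat M\in\K[x]^{m\times n}$ of rank $m$; a shift
$\tup s\in\ZZ^n$.

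\emph{Output:} the set $\pi_{\tup s}(\mat M)$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item If $m=0$ then return $\emptyset$.
\item $\tup d\leftarrow\rdeg(\mat M)$; \ $D\leftarrow|\tup d|$; \
$\lambda\leftarrow1+\lfloor 2D/m\rfloor$.
\item $\mat L\leftarrow\pol(x^\lambda\mat R)$, for $\mat R$ as in \eqref{eq:R}.
\item $S\leftarrow\pi_{\tup 0}([\mat L\;\;\mat I_m])\cap\{1,\ldots,n\}$.
\item $\mat N\leftarrow$ a left kernel basis of $\mat M_{*,S}$ with
$|\rdeg_{\tup d}(\mat N)|\le D$.
\item Return $S\cup\textsc{ShiftedPivotSupport}(\mat N\mat M,\tup s)$.
\end{enumerate}
\end{algobox}

\begin{proposition}
\label{prop:support}
For every shift, Algorithm~\ref{algo:support} returns $\pi_{\tup s}(\mat M)$
after $\sO(m^{\omega-2}n(m+D))$ operations in $\K$.
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:padding} and~\ref{lem:absorb} give
$S\subseteq\pi_{\tup s}(\mat M)$ and $\#S\ge m-D/\lambda>m/2$. By
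Lemma~\ref{lem:contract}, the recursive call is on a matrix of full row rank
with fewer than $m/2$ rows, and correctness follows by induction.

We have $m\lambda\le m+2D$ and $\deg\mat L\le\lambda$. So Step~3 is within the
claimed cost by Lemma~\ref{lem:absorb}, Step~4 by Theorem~\ref{thm:nrs}, and the
computation of $\mat N$ and $\mat N\mat M$ by Theorem~\ref{thm:kernel}. Since
$|\rdeg(\mat N\mat M)|\le|\rdeg_{\tup d}(\mat N)|\le D$, the same bound holds at
each of the $O(\log 2m)$ levels of the recursion.
\end{proof}

\section{Linear systems with a polynomial solution}
\label{sec:division}

The columns without pivots will be given by a system $\mat V\mat X=\mat B$, where
$\mat V\in\K[x]^{r\times r}$ is nonsingular, $\mat B\in\K[x]^{r\times k}$, and
$\mat X$ is known to be polynomial. The solution can be about $r$ times larger
than the system. We therefore compute it in compact form first, and expand it
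afterwards.

\subsection{Compact solution via the Smith form at infinity}

A \emph{compact form} of $\mat X\in\K[x]^{r\times k}$ consists of
$\tup e\in\NN^\ell$, $\mat G\in\K[x^{-1}]^{r\times\ell}$, and
$\mat Y\in\K[x]^{\ell\times k}$ such that
\[
  \mat X=\pol(\mat G\mat Y),\qquad
  \mat G\xx^{\tup e}\text{ is polynomial},\qquad
  \rdeg(\mat Y)\le\tup e .
\]
We call $\ell$ its \emph{width} and $|\tup e|$ its \emph{weight}. The entries in
column $l$ of $\mat G$ and in row $l$ of $\mat Y$ have at most $e_l+1$
coefficients. So a compact form takes $(r+k)(\ell+|\tup e|)$ field elements, and
gives any entry of $\mat X$ in $\sO(\ell+|\tup e|)$ operations.

Compact forms arise by truncation. If $\mat\Gamma$ and $\mat\Omega$ are proper,
then
\begin{equation}
\label{eq:trunc}
  \mat G=\pol(\mat\Gamma\xx^{\tup e})\,\xx^{-\tup e}
  \ \text{ and }\ \mat Y=\pol(\xx^{\tup e}\mat\Omega)
  \ \text{ give a compact form of }\ \pol(\mat\Gamma\xx^{\tup e}\mat\Omega).
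\end{equation}
Indeed, $\mat\Gamma\xx^{\tup e}\mat\Omega-\mat G\mat Y
=(\mat\Gamma\xx^{\tup e}-\mat G\xx^{\tup e})\mat\Omega
+\mat G(\xx^{\tup e}\mat\Omega-\mat Y)$, and each of these two terms is the
product of a proper matrix and a matrix of negative degree.

This representation is a version, at the point at infinity, of Storjohann's
outer product adjoint formula \cite{Sto15}. That formula uses the full Smith
form and is computed there with randomization. A polynomial solution has its
only pole at infinity, so here the local decomposition of
Theorem~\ref{thm:xsmith} is enough.

\begin{proposition}
\label{prop:compact}
Let $\mat V,\mat B,\mat X$ be as above, with
$|\rdeg([\mat V\;\;\mat B])|\le D$. In $\sO(r^{\omega-2}(r+k)(r+D))$ operations,
one can compute $\cdeg(\mat X)$ and a compact form of $\mat X$ of width at most
$2r$ and weight at most $D$.
\end{proposition}
\begin{proof}
We first balance the degrees. Let $\lambda=1+\lfloor D/r\rfloor$ and
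$\tup c=\rdeg([\mat V\;\;\mat B])$. Linearize $[\mat V\;\;\mat B]^\tr$ as in
Section~\ref{ssec:lin} and transpose the result, which then has
$\ell=r+\alpha<2r$ rows. Let $\lin B$ be formed by its $k$ columns coming from
$\mat B$, and $\lin V$ by its other $\ell$ columns. Then $\lin V^\tr$ is the
linearization of $\mat V^\tr$ for the same $\tup c$ and $\lambda$, so $\lin V$ is
nonsingular. Let $\lin X=\lin V^{-1}\lin B$, with first $r$ rows $\mat X'$ and
further rows $\mat z_{i,a}$ for $1\le a\le\alpha_i$. Row $(i,a)$ of
$\lin V\,\lin X=\lin B$ reads
\[
  \mat v_{i,a}\mat X'+\mat z_{i,a}-x^\lambda\mat z_{i,a+1}=\mat b_{i,a},
\]
where $\mat z_{i,0}=\mat z_{i,\alpha_i+1}=\mat 0$, and $\mat v_{i,a}$ and
$\mat b_{i,a}$ are the pieces of degree less than $\lambda$ of row $i$ of
$\mat V$ and $\mat B$. Multiplying by $x^{a\lambda}$ and summing over $a$ gives
$\mat V\mat X'=\mat B$, so $\mat X'=\mat X$. Solving for $\mat z_{i,a+1}$ shows,
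by induction on $a$, that its entry $j$ has degree at most
$\max(0,\deg\mat X_{*,j})$. Hence
\begin{equation}
\label{eq:samedeg}
  \max(0,\deg\lin X_{*,j})=\max(0,\deg\mat X_{*,j})\quad\text{for all }j.
\end{equation}

Let $\tup d=\rdeg([\lin V\;\;\lin B])$. By \eqref{eq:lindeg}, we have
$\max(\tup d)\le\lambda$ and $|\tup d|\le D$. The matrices
$\mat F=\xx^{\tup d}\lin V(1/x)$ and $\mat C=\xx^{\tup d}\lin B(1/x)$ are
polynomial with row degrees at most $\tup d$. Compute
$\mat F\mat\Pi=\mat U\xx^{\tup e}\mat T$ by Theorem~\ref{thm:xsmith}, in
$\sO(r^\omega\lambda)$ operations. Then $|\tup e|\le\deg\det\mat F\le D$. Since
$\xx^{\tup e}\mat T$ is in Hermite form, we have $\cdeg(\mat T)\le\tup e$, and
Lemma~\ref{lem:division} gives $\rdeg(\mat U)\le\tup d$. Substituting $1/x$ for
$x$ in $\lin X(1/x)=\mat F^{-1}\mat C$, we obtain
\[
  \lin X=\mat\Gamma\xx^{\tup e}\mat\Omega,\qquad
  \mat\Gamma=\mat\Pi\,\mat T(1/x)^{-1},\qquad
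  \mat\Omega=\mat U(1/x)^{-1}\mat C(1/x).
\]
As $\mat T(0)$ and $\mat U(0)$ are invertible, $\mat\Gamma$ is biproper and
$\mat\Omega$ is proper. Applying \eqref{eq:trunc} to the first $r$ rows of
$\mat\Gamma$ gives a compact form $(\tup e,\mat G,\mat Y)$ of
$\pol(\mat X)=\mat X$. Moreover, the columns of $\lin X$ and of
$\xx^{\tup e}\mat\Omega$ have the same degrees. With \eqref{eq:samedeg}, this
shows $\cdeg(\mat X)=\cdeg(\mat Y)$.

To write down $\mat G$ and $\mat Y$, we need column $l$ of $\mat T^{-1}$ and row
$l$ of $\mat U^{-1}\mat C$ modulo $x^{e_l+1}$, for each $l$.
Lemma~\ref{lem:series}, applied to $\mat T^\tr$ and to $\mat U$, gives the
columns of $\mat T^{-1}$ and the rows of $\mat U^{-1}$ at these precisions in
$\sO(r^{\omega-1}(r+D))$ operations. We cut the latter rows into pieces of degree
less than $\lambda$. There are at most $\ell+D/\lambda<3r$ pieces, so multiplying
them by $\mat C$ and recombining costs $\sO(r^{\omega-1}(r+k)\lambda)$. We
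conclude since $r\lambda\le r+D$.
\end{proof}

\subsection{Expanding a compact form}

Computing the entries one at a time costs $\sO(rk(r+D))$. Matrix multiplication
does better when most entries have degree well below $D$. Rectangular products
of the shape below were used by Karczmarz and Sankowski \cite[Thm.~1.1]{KS23} to
list consecutive powers of a constant matrix with one invariant factor. In our
case there are terms of many different lengths $e_l$, and the degrees of the
result may be unbalanced.

\begin{proposition}
\label{prop:expand}
Let $\mat X\in\K[x]^{r\times k}$ be given by a compact form of width at most $2r$
and weight at most $D$. Suppose that we know $\tup u\in\NN^r$,
$\tup v\in\NN^k$, and an integer $\Delta\ge1$ such that
\[
  \deg\mat X_{i,j}\le u_i+v_j\ \text{ for all }i,j,\qquad
  |\tup u|\le r\Delta,\qquad |\tup v|\le k\Delta .
\]
Let $q=\lceil D/\Delta\rceil$. Then $\mat X$ can be computed with
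$O(\log2\Delta)$ products of type $(r,q,k;\Delta)$, $O(rk\Delta\log2\Delta)$
additions, and $O(r^{\omega-1}(r+k))$ further operations.
\end{proposition}
\begin{proof}
We first reduce to the computation of $\Delta$ coefficients per entry. Replace
row $i$ of $\mat G$ by the rows $x^{-a\Delta}\mat G_{i,*}$ for
$0\le a\le\lceil u_i/\Delta\rceil$, and column $j$ of $\mat Y$ by the columns
$x^{-b\Delta}\mat Y_{*,j}$ for $0\le b\le\lceil v_j/\Delta\rceil$. This makes at
most $3r$ rows and $3k$ columns. After truncation as in \eqref{eq:trunc}, we have
a compact form $(\tup e,\mat G',\mat Y')$ of the matrix whose entry in row
$(i,a)$ and column $(j,b)$ is $\pol(x^{-(a+b)\Delta}\mat X_{i,j})$. The sum $a+b$
takes every integer value between $0$ and $(u_i+v_j)/\Delta$. So all
coefficients of $\mat X$ can be read from
\[
  \sum_l\pol(\mat g_l\mat y_l)\bmod x^\Delta,
\]
where the $\mat g_l$ are the columns of $\mat G'$ and the $\mat y_l$ are the rows
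of $\mat Y'$.

We split this sum according to $e_l$. The terms with $e_l=0$ form a product of
constant matrices, which costs $O(r^{\omega-1}(r+k))$. We now arrange the other
terms in $O(\log2\Delta)$ groups, each computed by one product of type
$(3r,2q,3k;8\Delta)$. This will finish the proof, since such a product reduces to
$O(1)$ products of type $(r,q,k;\Delta)$ and $O(rk\Delta)$ additions.

\emph{Terms with $e_l\ge\Delta$.} Write
$\mat g_l=\sum_{0\le a\le e_l/\Delta}x^{-a\Delta}\mat g_{l,a}$, where
$\mat g_{l,a}$ is a polynomial vector in $x^{-1}$ of degree less than $\Delta$.
Let $\mat y_{l,a}=\pol(x^{-a\Delta}\mat y_l)\bmod x^{2\Delta}$. The coefficients
of $x^0,\ldots,x^{\Delta-1}$ in $x^{-a\Delta}\mat g_{l,a}\mat y_l$ involve only
the coefficients of $\mat y_l$ with index in $[a\Delta,(a+2)\Delta)$. Therefore
\[
  \pol(\mat g_l\mat y_l)\equiv\sum_a\pol(\mat g_{l,a}\mat y_{l,a})
  \pmod{x^\Delta}.
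\]
The number of pairs $(l,a)$ is at most $\sum_l 2e_l/\Delta\le2q$. So all these
terms are obtained by multiplying the matrix with columns
$x^{\Delta-1}\mat g_{l,a}$ by the matrix with rows $\mat y_{l,a}$.

\emph{Terms with $0<e_l<\Delta$.} For each $t\in\{2,4,8,\ldots\}$ with
$t<2\Delta$, consider those terms with $t/2\le e_l<t$. There are at most
$2D/t\le Nq$ of them, where $N=\lceil2\Delta/t\rceil$. Their sum
$\sum\mat g_l\mat y_l$ can thus be written
$x^{1-t}\sum_{0\le a<N}\mat A_a\mat B_a$, where $\mat A_a$ has $q$ columns,
$\mat B_a$ has $q$ rows, and both are polynomial of degree less than $t$. Each
product $\mat A_a\mat B_b$ has degree less than $2t$. Hence
$\sum_a\mat A_a\mat B_a$ occupies the coefficients with index in
$[2t(N-1),2tN)$ of
\[
  \Bigl(\sum_{0\le a<N}x^{2ta}\mat A_a\Bigr)
  \Bigl(\sum_{0\le b<N}x^{2t(N-1-b)}\mat B_b\Bigr).
\]
Both factors have degree less than $2tN\le4\Delta+2t<8\Delta$.
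\end{proof}

Any algorithm for rectangular products can be used here. Reducing to square
blocks gives the following bound.

\begin{lemma}
\label{lem:cost}
If $D\ge1$ and $1\le\Delta\le D+1$, the total cost in
Proposition~\ref{prop:expand} is
$\sO(r^{\omega-2}(r+k)(r+D)+rk\,\Delta^{3-\omega}D^{\omega-2})$.
\end{lemma}
\begin{proof}
We have $\Delta\le q\Delta\le 2D$, so the additions are covered by the second
term. Let $p=\min(r,q)$. Using blocks of size $p\times p$, a product of type
$(r,q,k;\Delta)$ costs
\[
  \sO\bigl(\lceil r/p\rceil\lceil q/p\rceil\lceil k/p\rceil\,p^\omega\Delta\bigr)
  \subseteq\sO\bigl(r(k+p)\,p^{\omega-3}D\bigr).
\]
If $p=r$, this is $\sO(r^{\omega-2}(r+k)D)$. If $p=q$, it is in
$\sO(r^{\omega-1}D+rk\,q^{\omega-3}D)$, and $q\ge D/\Delta$ gives
$q^{\omega-3}D\le\Delta^{3-\omega}D^{\omega-2}$.
\end{proof}

\section{Computing shifted Popov forms}
\label{sec:forms}

We now follow the plan of \cite[Sec.~6]{NRS18}: find the support, solve the
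square problem, and deduce the remaining columns. To allow dependent rows, we
use the classical completion of a matrix of full column rank by unit columns.

\begin{algobox}{CompactShiftedPopov}
\label{algo:main}
\emph{Input:} a nonzero $\mat M\in\K[x]^{m\times n}$; a shift $\tup s\in\ZZ^n$.

\emph{Output:} $\pi=\pi_{\tup s}(\mat M)$, the matrix $\mat P_{*,\pi}$, and the
column degrees and a compact form of $\mat P_{*,\pi^c}$, where $\mat P$ is the
$\tup s$-Popov form of $\mat M$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item $\rho\leftarrow$ the indices of a maximal set of independent rows of
$\mat M$; \ $r\leftarrow\#\rho$.
\item $\pi\leftarrow\textsc{ShiftedPivotSupport}(\mat M_{\rho,*},\tup s)$.
\item $\mat H\leftarrow$ the top left $r\times r$ block of the Hermite form of
$[\mat M_{*,\pi}\;\;(\mat I_m)_{*,\rho^c}]$.
\item $\mat P_1\leftarrow$ the $\tup s_\pi$-Popov form of $\mat H$, where
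$\tup s_\pi=(s_j)_{j\in\pi}$.
\item $\mat V\leftarrow\mat M_{\rho,\pi}\mat P_1^{-1}$.
\item Return $\pi$, $\mat P_1$ and, if $r<n$, the column degrees and a compact
form of $\mat V^{-1}\mat M_{\rho,\pi^c}$.
\end{enumerate}
\end{algobox}

\begin{proposition}
\label{prop:main}
Let $D=|\rdeg(\mat M)|$. Algorithm~\ref{algo:main} meets its specification in
$\sO(m^{\omega-2}(m+n)(m+D))$ operations in $\K$. We have
$|\cdeg(\mat P_{*,\pi})|\le D$, and the compact form has width at most $2r$ and
weight at most $D$.
\end{proposition}
\begin{proof}
The rows of $\mat M_{\rho,*}$ and of $\mat M$ have the same span over $\K(x)$, so
$\pi=\pi_{\tup s}(\mat M)$. The $m\times m$ matrix in Step~3 has determinant
$\pm\det\mat M_{\rho,\pi}$, which is nonzero by Lemma~\ref{lem:facts}(a) and has
degree at most $D$. Its Hermite form is upper triangular. Looking at the first
$r$ columns, we see that $\mat H$ is a row basis of $\mat M_{*,\pi}$, and also
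that $|\cdeg(\mat H)|=\deg\det\mat H\le D$.

The rows of $\mat P_{*,\pi}$ generate the same module as those of
$\mat M_{*,\pi}$, and $\mat P_{*,\pi}$ is in $\tup s_\pi$-Popov form. Hence
$\mat P_1=\mat P_{*,\pi}$, and $|\cdeg(\mat P_1)|=\deg\det\mat H\le D$. Next,
$\mat M_{\rho,*}=\mat V'\mat P$ for a nonsingular polynomial matrix $\mat V'$.
The columns in $\pi$ show that $\mat V'=\mat V$, and the other columns give
$\mat P_{*,\pi^c}=\mat V^{-1}\mat M_{\rho,\pi^c}$. By Lemma~\ref{lem:division},
the row degrees of $[\mat V\;\;\mat M_{\rho,\pi^c}]$ are at most those of
$\mat M_{\rho,*}$. So Proposition~\ref{prop:compact} applies in Step~6 with the
bound $D$.

The cost of Step~1 is given by Theorem~\ref{thm:kernel}, and that of Step~2 by
Proposition~\ref{prop:support}. Theorem~\ref{thm:square} covers Step~3, where the
row degrees sum to at most $D$, and Step~4, where the column degrees do.
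Lemma~\ref{lem:division} and Proposition~\ref{prop:compact} cover Steps~5 and~6.
\end{proof}

For the zero shift, the sum of the row degrees of the output is at most that of
the input. This lets us apply the algorithm along a binary tree, so that it only
meets matrices with at most $2r$ rows.

\begin{proof}[Proof of Theorem~\ref{thm:popov}]
Consider Algorithm~\ref{algo:main} with $\tup s=\tup 0$. Each row of $\mat P$ has
the degree of its pivot, so $\tup u=\rdeg(\mat P)$ can be read from
$\mat P_{*,\pi}$, and $|\tup u|\le D$ by Lemma~\ref{lem:facts}(c). If $r<n$, we
apply Proposition~\ref{prop:expand} to $\mat P_{*,\pi^c}$ with this $\tup u$,
with $\tup v=\tup 0$, and with $\Delta=1+\lfloor D/r\rfloor$. Then $q\le r$, so
the expansion costs
$\sO(r^{\omega-1}n\Delta)\subseteq\sO(r^{\omega-2}n(r+D))$. The Popov form of
$\mat M$ is thus found in
\begin{equation}
\label{eq:base}
  \sO(m^{\omega-2}(m+n)(m+D))
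\end{equation}
operations.

Now proceed recursively. A single row is made monic at its pivot, or discarded
if it is zero. A block of $m'>1$ rows of $\mat M$, with degrees summing to $D'$,
is cut into two halves. Their Popov forms are computed recursively and stacked.
The stack generates the same module as the block. It has at most
$\min(m',2r)\le2n$ rows, and by Lemma~\ref{lem:facts}(c) its row degrees sum to
at most $D'$. If it is not empty, \eqref{eq:base} gives its Popov form in
$\sO(r^{\omega-2}n(m'+D'))$ operations. On each of the $O(\log2m)$ levels of the
recursion, the quantities $m'+D'$ sum to at most $m+D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the Popov form $\mat Q\in\K[x]^{r\times n}$ of $\mat M$ by
Theorem~\ref{thm:popov}. It has the same $\tup s$-Popov form as $\mat M$, and
$|\rdeg(\mat Q)|=\mu\le D$. Run Algorithm~\ref{algo:main} on $\mat Q$ and
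$\tup s$. By Proposition~\ref{prop:main}, this costs
$\sO(r^{\omega-2}n(r+\mu))$, the matrix $\mat P_{*,\pi}$ has at most $r(r+\mu)$
coefficients, and the compact form has width at most $2r$ and weight at most
$\mu$. This proves (i).

For (ii), let $k=n-r$. We know $\tup v=\cdeg(\mat P_{*,\pi^c})$, and therefore
$\Delta=1+\lfloor|\tup v|/k\rfloor$. Lemma~\ref{lem:facts}(c) gives
$\Delta\le\mu+1$. Apply Proposition~\ref{prop:expand} with $\tup u=\tup 0$ and
the weight bound $\mu$. This gives the statement about products, and
Lemma~\ref{lem:cost} gives the cost bound if $\mu\ge1$. If $\mu=0$, the expansion
is a single product of constant matrices, of cost $O(r^{\omega-1}n)$.
\end{proof}

Since all shifts are allowed, column degrees can be taken into account by
linearizing and giving a large shift to the new columns. This was done for
square matrices in \cite{Nei16}.

\begin{proof}[Proof of Corollary~\ref{cor:hermite}]
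Section~\ref{ssec:pivots} provides a shift for the Hermite form, so consider any
shift $\tup s$. As $\Delta\le\mu+1$, the second term in
Theorem~\ref{thm:main}(ii) is $O(r(n-r)\mu)$. If $\delta=|\rdeg(\mat M)|$, we
thus obtain the cost
\begin{equation}
\label{eq:cor}
  \sO\bigl(m^{\omega-2}n(m+\delta)+m(n-m)\delta\bigr).
\end{equation}
This is within the claimed bound, because
$m^{\omega-2}n\delta\le m^{\omega-1}\delta+m(n-m)\delta$.

Suppose now that $\delta=|\cdeg(\mat M)|$. Let $\lin M$ be the linearization of
$\mat M$ for $\tup c=\cdeg(\mat M)$ and $\lambda=1+\lfloor\delta/m\rfloor$. It
has $m+\alpha<2m$ rows and $n+\alpha$ columns, and it has full row rank by
\eqref{eq:lin}. By \eqref{eq:lindeg} and Lemma~\ref{lem:facts}(c), its row
degrees sum to at most $2(m+\delta)$ and $\mu(\lin M)\le\delta$. Extend $\tup s$
by giving each new column the shift $\sigma=\max(\tup s)+\delta+1$.
Theorem~\ref{thm:main} computes the corresponding shifted Popov form
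$\hat{\mat P}$ of $\lin M$ within the cost \eqref{eq:cor}, and
$\deg\hat{\mat P}\le\delta$.

By \eqref{eq:lin}, the rows of $\hat{\mat P}$ and those of
$\left[\begin{smallmatrix}\mat M&\mat 0\\-\mat E&\mat I_\alpha\end{smallmatrix}\right]$
generate the same module $\mathcal M$. Since $\deg\mat E\le\delta$, the rows of
$[-\mat E\;\;\mat I_\alpha]$ show that all new columns are in the support. So the
first $m$ rows of $\hat{\mat P}$ are those with a pivot among the first $n$
columns. The degree of such a pivot plus its shift is less than $\sigma$, hence
these rows vanish on the new columns. Thus
$\hat{\mat P}=\left[\begin{smallmatrix}\mat P&\mat 0\\ *&\mat Z\end{smallmatrix}\right]$,
where $\mat P$ is in $\tup s$-Popov form and $\mat Z$ is nonsingular by
Lemma~\ref{lem:facts}(a). Both $\mat P$ and $\mat M$ are then bases of
$\{\mat v:[\mat v\;\;\mat 0]\in\mathcal M\}$, so $\mat P$ is the $\tup s$-Popov
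form of $\mat M$. The inclusion in the statement follows from $\delta\le md$.
\end{proof}

\section{Rectangular products via the Hermite form}
\label{sec:converse}

Sarkar and Storjohann \cite{SS11} reduced the multiplication of square polynomial
matrices to Popov form computation. Here is an analogue for the products in
Theorem~\ref{thm:main}(ii), whose degree may be much larger than that of the
input matrix.

\begin{proposition}
\label{prop:converse}
Let $r,k,d,\Delta$ be positive integers with $d\le\Delta\le rd$, and let
$q=\lceil rd/\Delta\rceil$. Let $\mat A\in\K[x]^{r\times q}$ and
$\mat B\in\K[x]^{q\times k}$ have degree less than $\Delta$. Without arithmetic
operations, one can build a matrix $\mat M\in\K[x]^{m\times(m+k)}$ of rank $m$
and degree at most $d$, with $r\le m\le9r$, whose Hermite form has degree less
than $2\Delta$ and contains $-\mat A\mat B$ as a submatrix.
\end{proposition}
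\begin{proof}
Let $N=\lceil\Delta/d\rceil$. Write $\mat A=\sum_{0\le a<N}x^{ad}\mat A_a$ and
$\mat B=\sum_{0\le a<N}x^{ad}\mat B_a$ with pieces of degree less than $d$, and
set $\mat B_a=\mat 0$ for $a<0$. Consider unknown $q\times k$ blocks
$\mat Z_1,\ldots,\mat Z_{2N-1}$ and an unknown $r\times k$ block $\mat X$,
subject to
\[
  \mat Z_a-x^d\mat Z_{a-1}=\mat B_{N-a}\quad(1\le a<2N),
  \qquad
  \mat X+\sum_{0\le a<N}\mat A_a\mat Z_{N+a}=\mat 0,
\]
where $\mat Z_0=\mat 0$. The matrix $\mat V$ of this system is unit lower
triangular, of dimension $m=(2N-1)q+r$. Since $N\le2\Delta/d$ and
$q\le2rd/\Delta$, we have $m\le9r$. Let $\mat C$ be the right-hand side and let
$\mat M=[\mat V\;\;\mat C]$, which has degree at most $d$. As $\mat V$ is
unimodular, the Hermite form of $\mat M$ is $[\mat I_m\;\;\mat V^{-1}\mat C]$. The
solution is $\mat Z_a=\pol(x^{(a-N)d}\mat B)$ and $\mat X=-\mat A\mat B$. It has
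degree less than $2\Delta$ because $(N-1)d<\Delta$.
\end{proof}

Taking $\Delta=rd$ gives $q=1$ and $m=3r-1$. If all entries of $\mat A$ and
$\mat B$ have degree $\Delta-1$, the Hermite form then has $rk$ entries of degree
$2rd-2$. Adding an identity block covers the other values of $m$. This recovers
the worst-case dense size $\Omega(m^2(n-m)d)$ observed in \cite{NRS18}, which
Corollary~\ref{cor:hermite} matches up to logarithmic factors when
$n-m\ge m^{\omega-2}$.

\end{document}
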